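# A short proof of the posterior law of the number of new species under Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Under a Gibbs-type prior with parameter $\sigma\in(0,1)$, Lijoi, Mena and Prünster found the posterior distribution of the number of new species in a future sample. We give a short, self-contained proof of their formula. The required probability is a ratio of Gibbs weights times a coefficient that does not depend on those weights. We identify that coefficient by running a Chinese restaurant process from the observed partition: the statement that its probabilities sum to one is the definition of the noncentral generalized factorial coefficients. No summation formula, integral or recursion for these coefficients is needed. The Bayes estimator of the discovery probability follows at once.

*Some key words*: Chinese restaurant process; Discovery probability; Generalized factorial coefficient; Gibbs-type prior; Species sampling.

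## 1. INTRODUCTION

An investigator who has classified $n$ individuals into $j$ species, and who can afford $m$ more observations, faces two questions: (a) how many new species those observations will reveal; (b) how likely the next draw after them is to reveal another.

The classical treatments are those of Good (1953) and Good & Toulmin (1956). Lijoi et al. (2007) gave exact Bayesian answers for priors whose partitions have the Gibbs form studied by Gnedin & Pitman (2005). Their main result, Proposition 1, answers (a), and their Proposition 2 deduces the answer to (b). Further conditional results appear in Lijoi et al. (2008) and Favaro et al. (2009, 2013), and Balocchi et al. (2022) review the two-parameter Poisson–Dirichlet case.

The proofs of the main result that we know are of two kinds. The first sums over the allocations of the new observations. Lijoi et al. (2007) need three identities for this: a multivariate Chu–Vandermonde formula, which they prove by multiple integration, an expression for the central generalized factorial coefficients as sums over compositions, and a convolution linking central and noncentral coefficients. Cerquetti (2008, Proposition 7) shortens the calculation by quoting the multinomial theorem for rising factorials, but keeps the three summations. For the Poisson–Dirichlet prior, Cerquetti (2010) uses a beta-binomial mixture, followed again by the convolution. The second kind of proof, which Lijoi et al. (2007) also indicate, rests on the Markov chain of block counts of Gnedin & Pitman (2005). Its path weights are identified through a triangular recursion of the type studied by Hsu & Shiue (1998).

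Our proof needs neither the summations nor the recursion. It combines three familiar ideas. Gnedin & Pitman (2005, § 2) observed that Gibbs partitions with the same $\sigma$ have the same conditional law given the number of blocks. The two-parameter Chinese restaurant process is due to Pitman (1995) and extends a construction of Dubins and Pitman; see Pitman (2006, Ch. 3). The link between Stirling numbers and the normalization of such models goes back to Ewens (1972) and Antoniak (1974); Iksanov et al. (2024) treat noncentral versions with $\sigma=0$. This link is commonly used to sum probabilities that are already known, as in Cerquetti (2008, Example 9). We use it in the opposite direction, starting from the observed partition, to find the unknown probabilities. The formulae themselves are not new, and our contribution is this derivation.

Section 2 describes the model and § 3 states the results. Section 4 gives a numerical example and a comparison with the recursive argument. The proofs are in the Appendix.

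## 2. GIBBS-TYPE PRIORS

Let $\tilde P=\sum_i p_i\delta_{Y_i}$ be a random probability measure whose labels $Y_i$ are independent draws from a nonatomic distribution $P_0$, independent of the proportions $(p_i)$. Given $\tilde P$, the observations $X_1,X_2,\ldots$ are independent with distribution $\tilde P$. The ties in $X^{(n)}=(X_1,\ldots,X_n)$ define a partition $\Pi_n$ of $[n]=\{1,\ldots,n\}$, and its number of blocks $K_n$ is the number of species observed.

Write $(a)_r=a(a+1)\cdots(a+r-1)$, with empty products equal to one. For a partition $\pi$, let $|\pi|$ be its number of blocks and put

$$
w(\pi)=\prod_{B\in\pi}(1-\sigma)_{|B|-1}.
$$

The prior is of Gibbs type with parameter $\sigma$ if there are nonnegative weights $V_{n,j}$ such that

$$
\mathrm{pr}(\Pi_n=\pi)=V_{n,|\pi|}\,w(\pi) \tag{1}
$$

for every $n\geqslant1$ and every partition $\pi$ of $[n]$. As in Lijoi et al. (2007), we take $\sigma\in(0,1)$ unless stated otherwise.

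A partition $\rho$ of $[n+m]$ is an *extension* of $\pi$ if its restriction to $[n]$ is $\pi$. Given $\Pi_n$, the labels carry no information about later partitions. Hence, for every extension $\rho$, almost surely on $\{\Pi_n=\pi\}$,

$$
\mathrm{pr}(\Pi_{n+m}=\rho\mid X^{(n)})=\frac{V_{n+m,|\rho|}}{V_{n,|\pi|}}\,\frac{w(\rho)}{w(\pi)}. \tag{2}
$$

The denominator is positive for every partition that can be observed.

*Remark* 1. Equation (2) is also the starting point of the original proof; see equation (A3) of Lijoi et al. (2007). Its routine verification is at the end of the Appendix. If the model is specified instead by the predictive distributions in § 2 of that paper, (2) follows by multiplying $m$ successive predictive probabilities.

## 3. PREDICTING THE DISCOVERY OF NEW SPECIES

Let $K_m^{(n)}=K_{n+m}-K_n$ be the number of new species among the next $m$ observations. The polynomial $(t)_k$ has degree $k$, so there are unique numbers $\mathscr C(m,k;\sigma,\gamma)$ such that

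$$
(\sigma t-\gamma)_m=\sum_{k=0}^m\mathscr C(m,k;\sigma,\gamma)\,(t)_k . \tag{3}
$$

This is the definition of the noncentral generalized factorial coefficients used by Lijoi et al. (2007); see Charalambides (2005) for background. We use nothing else about them.

PROPOSITION 1 (Lijoi et al., 2007). *Under a Gibbs-type prior with $\sigma\in(0,1)$, let $n,m\geqslant1$, $1\leqslant j\leqslant n$ and $0\leqslant k\leqslant m$. Then, almost surely on $\{K_n=j\}$,*

$$
\mathrm{pr}\big(K_m^{(n)}=k\mid X^{(n)}\big)=\frac{V_{n+m,j+k}}{V_{n,j}}\,\frac{\mathscr C(m,k;\sigma,-n+j\sigma)}{\sigma^k}. \tag{4}
$$

*In particular, $K_n$ is sufficient for predicting $K_m^{(n)}$.*

The idea is as follows. By (2), the probability in (4) equals $c_kV_{n+m,j+k}/V_{n,j}$, where $c_k$ does not involve the weights $V$. The same $c_k$ therefore occur in the Chinese restaurant process with parameters $(\sigma,\theta)$, for every $\theta>0$. The probabilities for that process sum to one, which says that

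$$
(\theta+n)_m=\sum_{k=0}^m c_k\prod_{i=0}^{k-1}\{\theta+(j+i)\sigma\}. \tag{5}
$$

Since $\theta$ is free, this single equation determines all the $c_k$. After a linear change of variable, it is (3).

For question (b), the quantity to be estimated is the discovery probability

$$
D_m^{(n:j)}=\mathrm{pr}\big(K_1^{(n+m)}=1\mid K_n=j,\,K_m^{(n)}\big),
$$

which is random because $K_m^{(n)}$ has not been observed.

PROPOSITION 2 (Lijoi et al., 2007). *Under the assumptions of Proposition 1, given a sample $X^{(n)}$ with $j$ species, the Bayes estimate of $D_m^{(n:j)}$ under squared error loss is*

$$
\hat D_m^{(n:j)}=\sum_{k=0}^m\frac{V_{n+m+1,j+k+1}}{V_{n,j}}\,\frac{\mathscr C(m,k;\sigma,-n+j\sigma)}{\sigma^k}. \tag{6}
$$

*Remark* 2. The proof of (5) works for every $\sigma<1$, provided we take $\theta>(n+m)|\sigma|$ to keep its transition probabilities positive. The products in (5) are monic polynomials in $\theta$ of degrees $0,\ldots,m$, so they still determine the $c_k$. Thus (4) and (6) also hold for $\sigma<0$. For $\sigma=0$ they hold with $\sigma^{-k}\mathscr C(m,k;\sigma,-n+j\sigma)$ replaced by the coefficient of $\theta^k$ in $(\theta+n)_m$, and no passage to the limit is required.

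*Remark* 3. The prior law of the number of species is not an input to the proof, but it follows from the same argument. Starting from the empty partition, with $n=j=0$ and $V_{0,0}=1$, we obtain the formula of Gnedin & Pitman (2005),

$$
\mathrm{pr}(K_m=k)=V_{m,k}\,\sigma^{-k}\,\mathscr C(m,k;\sigma,0)\qquad(1\leqslant k\leqslant m).
$$

*Example* 1: *The Dirichlet process*. Here $\sigma=0$ and $V_{n,j}=\theta^j/(\theta)_n$ with $\theta>0$. By Remark 2 and (5),

$$
\hat D_m^{(n:j)}=\frac{\theta}{(\theta+n)_{m+1}}\sum_{k=0}^m c_k\theta^k=\frac{\theta}{\theta+n+m}.
$$

*Example* 2: *The two-parameter Poisson–Dirichlet process*. Here $\sigma\in(0,1)$, $\theta>-\sigma$ and $V_{n,j}=\prod_{i=1}^{j-1}(\theta+i\sigma)/(\theta+1)_{n-1}$. With $t=j+\theta/\sigma$, the ratio of weights in (6) is $\sigma^{k+1}t\,(t+1)_k/(\theta+n)_{m+1}$. Applying (3) at $t+1$ gives the closed form of Favaro et al. (2009),

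$$
\hat D_m^{(n:j)}=\frac{(\theta+j\sigma)(\theta+n+\sigma)_m}{(\theta+n)_{m+1}}.
$$

## 4. ILLUSTRATIONS

### 4·1. *A small numerical example*

Take $\sigma=1/2$, $n=4$, $j=2$ and $m=2$. Equation (5) reads

$$
(\theta+4)(\theta+5)=12+\tfrac{13}{2}(\theta+1)+(\theta+1)\big(\theta+\tfrac32\big),
$$

so $(c_0,c_1,c_2)=(12,13/2,1)$. Table 1 checks these values against the ten extensions of the observed partition. Individual terms depend on the observed frequencies, but the total for each $k$ does not. The summation proofs establish this cancellation through the Chu–Vandermonde formula. In our proof it is automatic, because the polynomials in (5) do not involve the frequencies.

Table 1. *Sums of $w(\rho)/w(\pi)$ over the extensions $\rho$ of each kind*

| Placement of elements 5 and 6 | $k$ | Frequencies $(3,1)$ | Frequencies $(2,2)$ |
|---|---|---|---|
| Both in the first old block | 0 | 35/4 | 15/4 |
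| Both in the second old block | 0 | 3/4 | 15/4 |
| One in each old block | 0 | 10/4 | 18/4 |
| One in an old block, one alone | 1 | 6 | 6 |
| Together in a new block | 1 | 1/2 | 1/2 |
| In two new blocks | 2 | 1 | 1 |

### 4·2. *Comparison with the recursive argument*

The most economical alternative we know is the Markov chain argument, run forwards in time. One first shows that the block counts form a Markov chain relative to the full history of the sample. Its forward equation, with the weights $V$ factored out, is

$$
c_{m+1,k}=c_{m,k-1}+\{n+m-(j+k)\sigma\}\,c_{m,k}.
$$

One then derives from (3) the same recursion for $\sigma^{-k}\mathscr C(m,k;\sigma,-n+j\sigma)$, matches the boundary values and concludes by induction on $m$.

That argument is elementary too, and like ours it uses the fact that $\sum_B(|B|-\sigma)=r-l\sigma$ for a partition of $[r]$ into $l$ blocks. However, it must analyse two arrays separately and then match them. Our proof keeps $m$ fixed and arrives directly at the defining equation (3). It needs neither the recursion nor its boundary values, and the Markov property of the block counts is a consequence.

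## APPENDIX

### *Technical details*

*Proof of Proposition* 1. Let $\pi$ be the observed partition of $[n]$, with $j$ blocks. Let $c_k$ be the sum of $w(\rho)/w(\pi)$ over the extensions $\rho$ of $\pi$ to $[n+m]$ that have $j+k$ blocks. By (2),

$$
\mathrm{pr}\big(K_m^{(n)}=k\mid X^{(n)}\big)=\frac{V_{n+m,j+k}}{V_{n,j}}\,c_k. \tag{A1}
$$

To find $c_k$, fix $\theta>0$ and add the elements $n+1,\ldots,n+m$ to $\pi$ at random, in that order. When the first $r$ elements form $l$ blocks, element $r+1$

$$
\text{joins block }B\text{ with probability }\frac{|B|-\sigma}{\theta+r},\qquad
\text{starts a new block with probability }\frac{\theta+l\sigma}{\theta+r}.
$$

These numbers are positive, and they sum to one because the block sizes sum to $r$.

Each extension $\rho$ arises from exactly one sequence of moves. Joining $B$ multiplies $w$ by $|B|-\sigma$, and starting a new block leaves $w$ unchanged. An extension with $j+k$ blocks therefore has probability

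$$
\frac{w(\rho)}{w(\pi)}\;\frac{\prod_{i=0}^{k-1}\{\theta+(j+i)\sigma\}}{(\theta+n)_m}.
$$

These probabilities sum to one over all extensions, which is (5). Putting $\theta+j\sigma=\sigma t$, we obtain

$$
(\sigma t+n-j\sigma)_m=\sum_{k=0}^m\sigma^kc_k\,(t)_k
$$

for all $t>j$, and hence as an identity of polynomials. By the definition (3), $\sigma^kc_k=\mathscr C(m,k;\sigma,-n+j\sigma)$, and (A1) becomes (4). The right-hand side of (4) depends on the sample only through $j$, which proves sufficiency. □

*Proof of Proposition* 2. By the sufficiency in Proposition 1, applied at sample size $n+m$, we have $D_m^{(n:j)}=\mathrm{pr}(K_1^{(n+m)}=1\mid X^{(n+m)})$ on $\{K_n=j\}$. The Bayes estimate is the posterior mean of this variable, namely $\mathrm{pr}(K_1^{(n+m)}=1\mid X^{(n)})$.

The event $K_1^{(n+m)}=1$ occurs exactly when $\Pi_{n+m+1}$ consists of an extension $\rho$ of $\pi$ to $[n+m]$ together with the singleton $\{n+m+1\}$. This singleton adds one block and leaves $w$ unchanged. Summing (2), with $m+1$ in place of $m$, over these partitions gives

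$$
\hat D_m^{(n:j)}=\sum_{k=0}^m\frac{V_{n+m+1,j+k+1}}{V_{n,j}}\,c_k,
$$

which is (6). □

*Verification of* (2). Represent the observations as $X_r=Y_{I_r}$, where the indices $I_r$ are sampled from $(p_i)$ independently of the labels. The $Y_i$ are almost surely distinct, so every partition $\Pi_r$ is a function of the indices. Given all the indices, the $K_n$ distinct values in $X^{(n)}$, listed in order of appearance, are independent with law $P_0$. The conditional law of $X^{(n)}$ given the indices thus depends only on $\Pi_n$, so $X^{(n)}$ and $\Pi_{n+m}$ are conditionally independent given $\Pi_n$. Since $X^{(n)}$ determines $\Pi_n$, the left-hand side of (2) equals $\mathrm{pr}(\Pi_{n+m}=\rho)/\mathrm{pr}(\Pi_n=\pi)$. Substituting (1) gives (2). □
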